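\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{^{\intercal}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{informalthm}{Theorem (Informal)}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{The Universal Price of a Breakdown Point:\\ Exact Bahadur Efficiency Frontiers over All Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
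How much efficiency does a prescribed breakdown point cost, and can one divergence be optimal in every model? We study both questions over all estimators, measuring efficiency by large deviation exponents (Bahadur efficiency). Consider an identifiable, continuous parametric model whose members become singular at the boundary of the parameter space. If its Kullback--Leibler divergences are finite and continuous and satisfy a tail condition, the largest worst-case efficiency compatible with breakdown point $\eps^*\le 1/2$ is exactly $\min\{e_0,1-\eps^*\}$. Here $e_0$ is the best efficiency without any robustness constraint. In regular exponential families of this kind $e_0=1$, and the optimum is a minimum divergence functional whose divergence depends on $\eps^*$ alone. In regular one-parameter exponential families with an unbounded sufficient statistic, an explicit estimator shows that tolerating $m<n/2$ outliers costs exactly $m$ observations in the tail exponent, at every sample size $n$. We then constrain the contamination sensitivity instead. In every identifiable, continuous model with singular boundary, a single model-free family of divergences delivers every attainable pair of sensitivity and local Bahadur variance, with breakdown point $1/2$. For a scalar target in a regular model, this frontier is the larger of two one-sided versions of Hampel's problem.
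\end{abstract}

\section{Introduction}\label{sec:intro}

Robustness is usually thought to be paid for in efficiency, and a basic task of the theory is to determine the price. The classical answers concern restricted classes of estimators. \citet{huber1964} treated location, \citet{hampel1974} minimized the variance under a bound on the influence function, and \citet{martin1993} minimized the maximum bias of location M-estimators at a given efficiency. Minimum divergence methods widened the choice. Some of them are efficient at the model and yet resist outliers \citep{beran1977,lindsay1994,welz2026}, while others trade the two properties through a tuning parameter \citep{basu1998}.

\citet{roy2026} recently proposed a universality principle. They seek the most efficient estimator with a given breakdown point $\eps^*$, and they suggest that the optimal divergence should not depend on the model. Their search runs over the generator of a generalized alpha-beta divergence with its two hyperparameters fixed, and it leaves the choice of these hyperparameters open. We take over their question but use none of their results. (Their variance formula omits a second-derivative term that appears in their influence function, and some variances in their Table~1 fall below the Cram\'er--Rao bound of $1/2$ for that model.)

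We remove the restriction on the class of estimators altogether. This calls for a finer criterion than the asymptotic variance. For a normal mean, the projection of the sample mean onto the interval $\text{median}\pm n^{-1/4}$ has the bias of the median and the asymptotic variance of the mean, so the variance sees no tradeoff. We therefore use the exponential rate of error probabilities, following \citet{bahadur1960}. This criterion is unaffected by adjustments that vanish with $n$, and it needs no regularity condition on the estimator. Under it a tradeoff exists, and it is universal.

\begin{informalthm}
Let the model be identifiable and continuous, and let it become singular at the boundary of the parameter space.
\begin{enumerate}[(a)]
\item Suppose that its Kullback--Leibler divergences are finite and continuous and satisfy the tail condition \ref{A4}. Then, over all estimators and for $0<\eps^*\le1/2$,
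\[
\max\{\text{worst-case Bahadur efficiency}:\ \text{breakdown point}\ge\eps^*\}=\min\{e_0,\,1-\eps^*\},
\]
where $e_0$ is the unconstrained maximum. In regular exponential families the value is $1-\eps^*$, and it is attained by minimizing a divergence that depends only on $\eps^*$.
\item There is a model-free family of divergences $D_c$, $c>0$, with the following property. If any estimator has sensitivity at most $\gamma$ and local Bahadur variance at most $v$ at a parameter value, where $0<\gamma,v<\infty$, then so does the center of $D_c$ with $c=\gamma/\sqrt v$. This center has breakdown point $1/2$.
\end{enumerate}
\end{informalthm}

The closest precedent for (a) is the work of \citet{jureckova1981} and \citet{he1990}. They related the fixed-sample tail behavior of equivariant location and regression estimators to trimming and to breakdown, and the idea that trimming costs observations in the tail exponent is theirs. Our result needs no group structure, covers all estimators, and holds simultaneously at all confidence levels. \citet{kester1986} studied the attainability of Bahadur's bound without a robustness constraint. Our finite-sample optimum is a distance-constrained maximum likelihood estimator in the sense of \citet{maronna2015}. What is new there is the radius and the exact optimality.

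For (b), we build on the two-point bias bounds of \citet{donoho1988} and \citet{he1993}, and on the central algorithms of optimal recovery \citep{micchelli1977}. Among recent works, \citet{vanparys2026} obtain exact large deviation exponents over all estimators of a mean in moment classes, and \citet{jaffe2026} study variance--sensitivity tradeoffs through Hellinger--Kantorovich geometry.

Section~\ref{sec:prelim} sets up the criteria, and Section~\ref{sec:transfer} reduces estimators to functionals. Sections~\ref{sec:bp} and~\ref{sec:sens} contain the optimality results under breakdown and sensitivity constraints. Section~\ref{sec:examples} gives illustrations and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\textbf{Notation.} We write $\KL$ for the Kullback--Leibler divergence, $\TV$ for the total variation distance, and $h(\eps)=-\eps\log\eps-(1-\eps)\log(1-\eps)$. The Euclidean norm is $|\cdot|$, and $\E_\theta$ is expectation under $F_\theta$. The notation $\eta\to\partial\Theta$ means that $\eta$ eventually leaves every compact subset of $\Theta$. We set $x/0=\infty$ for $x\ge0$.

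\section{Preliminaries}\label{sec:prelim}

\subsection{The Model and Two Discrepancies}

Let $\X$ be a standard Borel space and let $\Theta\subset\R^p$ be open. The model $\{F_\theta:\theta\in\Theta\}$ has densities $f_\theta$ with respect to a $\sigma$-finite measure $\mu$. We use the following assumptions.
\begin{enumerate}[label=(A\arabic*),ref=(A\arabic*)]
\item\label{A1} The map $\theta\mapsto F_\theta$ is injective and continuous in total variation.
\item\label{A2} For every $\theta$, $\int\min\{f_\theta,f_\eta\}\,d\mu\to0$ as $\eta\to\partial\Theta$.
\end{enumerate}
The second is the singularity condition (BP3) of \citet{roy2026}. For a probability measure $Q$, put
\[
K(Q,\theta)=\KL(Q\Vert F_\theta),\qquad \pi(Q,\theta)=\min\{\eps\in[0,1]:Q\ge(1-\eps)F_\theta\},
\]
and abbreviate $K(F_t,\theta)$ to $K(t,\theta)$. The quantity $\pi$ underlies the mixture index of fit of \citet{rudas1994}. The set $N_\eps(\theta)=\{Q:\pi(Q,\theta)\le\eps\}$ is Huber's contamination neighborhood. The contaminating distribution is arbitrary and may be a point mass.

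\subsection{Accuracy and Bias Curves}

An \emph{estimator} is any sequence $T=(T_n)$ of measurable maps from $\X^n$ to a metric space $\mathcal T$. A \emph{loss} is a continuous function $\ell:\mathcal T\times\Theta\to[0,\infty)$ whose sublevel sets $\{t:\ell(t,\theta)\le x\}$ are compact. For $r>0$ and $\eps\in[0,1]$, define
\begin{align*}
A_T(\theta,r)&=\inf\Big\{x:\limsup_n n^{-1}\log F_\theta^n\big(\ell(T_n,\theta)>x\big)\le-r\Big\},\\
B_T(\theta,\eps)&=\inf\big\{x:Q^n\big(\ell(T_n,\theta)>x\big)\to0\text{ for all }Q\in N_\eps(\theta)\big\}.
\end{align*}
Thus $A_T$ is the error at the model at confidence level $1-e^{-nr}$, and $B_T$ is the maximum asymptotic bias. We say that $T$ has \emph{breakdown point at least $\eps^*$} if $B_T(\theta,\eps)<\infty$ for all $\theta$ and all $\eps<\eps^*$. Equivalently, under each such neighborhood, $T_n$ stays in a fixed compact set with probability tending to one.

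\section{Reduction to Functionals}\label{sec:transfer}

A \emph{functional} is any map $S$ from probability measures on $\X$ to $\mathcal T$. Its curves are
\[
a_S(\theta,r)=\sup_{Q:\,K(Q,\theta)<r}\ell(S(Q),\theta),\qquad b_S(\theta,\eps)=\sup_{Q\in N_\eps(\theta)}\ell(S(Q),\theta).
\]
Let $\bar a_S$ and $\bar b_S$ be their upper semicontinuous envelopes, taken jointly in both arguments.

\begin{proposition}\label{prop:transfer}
Assume \ref{A1}.
\begin{enumerate}[(i)]
\item For every estimator $T$ there is a functional $S$ with $a_S\le A_T$ and $b_S\le B_T$.
\item For every functional $S$ there is an estimator $T$ with $A_T\le\bar a_S$ and $B_T\le\bar b_S$.
\end{enumerate}
\end{proposition}

We call the estimator in (ii) a \emph{realization} of $S$. It depends on the counts in a slowly refining partition, a device from large deviation testing \citep{hoeffding1965,tusnady1977}. It is not the plug-in estimator, and we make no claim that it is easy to compute.

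\section{Optimality under a Breakdown Constraint}\label{sec:bp}

\subsection{General Models}

Here $\mathcal T=\Theta$, and two further assumptions appear.
\begin{enumerate}[label=(A\arabic*),ref=(A\arabic*)]
\setcounter{enumi}{2}
\item\label{A3} $K(t,\theta)$ is finite and jointly continuous.
\item\label{A4} There are $\theta_j\in\Theta$ and $s_j\to\infty$ such that $K(t,\theta_j)/s_j\to1$, uniformly for $t$ in compact sets.
\end{enumerate}
Assumption \ref{A4} says that the model has a direction from which all fixed parameter values look equally remote. It is verified for several classes of models in Corollary~\ref{cor:exp} and Section~\ref{sec:examples}.

Under \ref{A1}--\ref{A3}, $\ell=K$ is a loss, by Lemma~\ref{lem:basic}. With this loss, the \emph{worst-case Bahadur efficiency} of $T$ is
\[
e(T)=\inf_{\theta\in\Theta,\ r>0}\frac{r}{A_T(\theta,r)}.
\]
In other words, $F_\theta^n(K(T_n,\theta)>x)\le\exp\{-n\,e(T)\,x+o(n)\}$ for every $\theta$ and every $x>0$. The criterion does not depend on the parametrization, and Bahadur's bound says that $e(T)\le1$. Put $e_0=\sup_Te(T)$.

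Fix $\eps^*\in(0,1/2]$ and define the divergence
\begin{equation}\label{eq:Dstar}
D^*(Q,\theta)=\min\big\{K(Q,\theta),\ \Gamma(\pi(Q,\theta))\big\},\qquad
\Gamma(u)=\frac{(1-\eps^*)\,h(u)}{\eps^*-u}\quad(u<\eps^*),
\end{equation}
with $\Gamma(u)=\infty$ for $u\ge\eps^*$. It vanishes only when $Q=F_\theta$. It involves neither the rest of the model nor the dominating measure.

\begin{theorem}\label{thm:bp}
Assume \ref{A1}--\ref{A3} and let $\eps^*\in(0,1/2]$.
\begin{enumerate}[(i)]
\item The supremum $e_0$ is attained, and
$e_0=\inf_Q\sup_t\inf_\theta K(Q,\theta)/K(t,\theta)\le1$.
\item There is an estimator with breakdown point at least $\eps^*$ and $e(T)\ge\min\{e_0,1-\eps^*\}$.
\item If \ref{A4} also holds, every estimator with breakdown point at least $\eps^*$ has $e(T)\le1-\eps^*$. This remains true if the breakdown requirement is imposed at only one parameter value.
\end{enumerate}
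Under \ref{A1}--\ref{A4}, the frontier is therefore exactly $\min\{e_0,1-\eps^*\}$.
\end{theorem}

The model enters the frontier through the single number $e_0$. Robustness is free up to $\eps^*=1-e_0$, and beyond that point efficiency and breakdown point add up to one. The optimal functional returns the minimizer of $D^*$ when the second term of \eqref{eq:Dstar} gives the minimum. Otherwise it returns the unconstrained optimum.

A \emph{regular exponential family} has densities $f_\theta=\exp\{\theta\tr Y-\Lambda(\theta)\}$, where the representation is minimal and the full natural parameter space $\Theta$ is open. Such a family satisfies \ref{A1} and \ref{A3}.

\begin{corollary}\label{cor:exp}
Consider a regular exponential family that satisfies \ref{A2} and in which $Y$ is not essentially bounded. Then \ref{A4} holds, $e_0=1$, and the frontier is $1-\eps^*$. It is attained by a realization of the minimum divergence functional $Q\mapsto\arg\min_\theta D^*(Q,\theta)$.
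\end{corollary}

\subsection{Exponential Families at a Fixed Sample Size}

In exponential families there is a version for fixed $n$, with an explicit estimator and without \ref{A2}. Let $M=\nabla\Lambda(\Theta)$ be the interior of the convex support of $Y$. We take $\X$ so that $Y(\X)\subset\overline M$, and we estimate the mean parameter. With $\Lambda^*$ the convex conjugate of $\Lambda$, put
\[
I(y,\theta)=\Lambda^*(y)-\theta\tr y+\Lambda(\theta),\qquad q_k(x)=F_\theta^k\big(I(\bar Y_k,\theta)>x\big),
\]
where $\bar Y_k$ is the mean of $k$ observations of $Y$. We have $I(\nabla\Lambda(t),\theta)=K(t,\theta)$, so $q_k$ is the error tail of maximum likelihood with $k$ observations.

Let $1\le m<n/2$. Let $y_0$ be the mean of the $n-m$ values $Y(X_i)$ nearest to their coordinatewise median, and let $y_1$ be the mean of all $n$ values. Put $y_s=(1-s)y_0+sy_1$ and define
\begin{equation}\label{eq:dcml}
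\hat y=y_\sigma,\qquad \sigma=\arg\min_{0<s\le1}\frac{\Lambda^*(y_s)-\Lambda^*(y_0)+\delta}{s},\qquad \delta=\frac1{n-m}\log\binom nm .
\end{equation}
If $\Lambda^*(y_0)=\infty$, set $\hat y=y_0$. When $y_0\in M$, the estimate $\hat y$ maximizes the likelihood subject to $I(y_0,\theta)\le\delta$.

\begin{theorem}\label{thm:finite}
Consider a regular exponential family and let $1\le m<n/2$.
\begin{enumerate}[(i)]
\item For every compact $C\subset M$ and $R<\infty$ there is a compact $C'\subset M$ with the following property. If some $n-m$ observations have $|Y|\le R$, and every mean of $n-2m$ of them lies in $C$, then $\hat y\in C'$, whatever the other $m$ observations are.
\item For all $\theta$ and $x>0$,
\[
F_\theta^n\big(I(\hat y,\theta)>x\big)\le q_n(x)+\binom nm q_{n-m}(x+\delta).
\]
For $p=1$ the right-hand side is at most $4e^{-(n-m)x}$.
\item Suppose that $Y$ is not essentially bounded. Let $\tilde y$ be any estimator that is bounded on $E\times\X^m$ for some $E\subset\X^{n-m}$ of positive probability. Then there are $\theta_j$ and $x_j\to\infty$ with
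\[
F_{\theta_j}^n\big(I(\tilde y,\theta_j)>x_j\big)\ge\exp\{-(n-m)x_j(1+o(1))\}.
\]
\end{enumerate}
\end{theorem}

For $p=1$, maximum likelihood satisfies $q_n(x)\le2e^{-nx}$. So when $Y$ is unbounded, tolerating $m$ outliers lowers the best possible exponent from $n$ to exactly $n-m$.

\begin{remark}
The lower bounds in Theorems~\ref{thm:bp} and~\ref{thm:finite} come from large errors. This is natural, since a breakdown constraint only asks the bias to be finite. The price of a quantitative bound on the bias is visible already for small errors, and we turn to it next.
\end{remark}

\section{Optimality under a Sensitivity Constraint}\label{sec:sens}

\subsection{One Family of Divergences for Every Model}

Let $\tau:\Theta\to\R^k$ be a continuous target, and take $\ell(t,\theta)=\norm{t-\tau(\theta)}$ for an arbitrary norm. The \emph{sensitivity} and the \emph{local Bahadur variance} of $T$ at $\theta_0$ are
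\[
\gamma_T=\limsup_{\theta\to\theta_0,\ \eps\downarrow0}\frac{B_T(\theta,\eps)}{\eps},\qquad
v_T=\limsup_{\theta\to\theta_0,\ r\downarrow0}\frac{A_T(\theta,r)^2}{2r},
\]
where $\theta=\theta_0$ is allowed. The same definitions apply to functionals, with $b_S$ and $a_S$. Unlike the influence function, $\gamma_T$ takes the worst contamination before letting $\eps\to0$. For $c>0$ define
\[
D_c(Q,\theta)=\min\Big\{\pi(Q,\theta),\ c^{-1}\sqrt{2K(Q,\theta)}\Big\}.
\]
Let $d=\inf_\theta D_c(Q,\theta)$. If $d<1/2$, then Lemma~\ref{lem:basic} shows that a minimizer $\hat\theta_c(Q)$ exists and that $W=\{\eta:D_c(Q,\eta)\le\sqrt{d/2}\}$ is compact. For $0<d<1/2$, the \emph{center} of $D_c$ is
\begin{equation}\label{eq:center}
S_c(Q)\in\arg\min_{t\in\R^k}\ \sup_{\eta\in W}\frac{\norm{t-\tau(\eta)}}{D_c(Q,\eta)}.
\end{equation}
If $d=0$, put $S_c(Q)=\tau(\hat\theta_c(Q))$. If $d\ge1/2$, define both functionals arbitrarily.

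\begin{theorem}\label{thm:center}
Assume \ref{A1}--\ref{A2} and let $c>0$. A realization of $S_c$ has breakdown point at least $1/2$. Simultaneously at every $\theta_0$, it minimizes $\max\{\gamma_T,c\sqrt{v_T}\}$ over all estimators. A realization of the minimum divergence functional $\tau(\hat\theta_c)$ also has breakdown point at least $1/2$, and it is within a factor of $2$ of this minimum.
\end{theorem}

In particular, if any estimator satisfies $\gamma_T\le\gamma$ and $v_T\le v$ at $\theta_0$, with $0<\gamma,v<\infty$, then so does the center with $c=\gamma/\sqrt v$. No differentiability of the model is needed.

\subsection{The Frontier in Regular Models}

We now compute the attainable pairs for a scalar target. Write $\E=\E_{\theta_0}$.
\begin{enumerate}[label=(A\arabic*),ref=(A\arabic*)]
\setcounter{enumi}{4}
\item\label{A5} The map $\theta\mapsto f_\theta\in L^1(\mu)$ is continuously differentiable near $\theta_0$, with derivative $uf_{\theta_0}$ at $\theta_0$. The matrix $J=\E\,uu\tr$ is finite and nonsingular, and $K(\theta_0+s,\theta_0)=\tfrac12s\tr Js+o(|s|^2)$. The target $\tau$ is real valued and continuously differentiable near $\theta_0$, with $\dot\tau=\nabla\tau(\theta_0)\ne0$.
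\end{enumerate}
Nuisance parameters are allowed. Let $\Psi=\{\psi\in L^2(F_{\theta_0}):\E\psi=0,\ \E\psi u=\dot\tau\}$ be the set of influence curves, and put
\[
\gamma_0=\inf_{\psi\in\Psi}\norm{\psi}_\infty,\qquad V_\pm(\gamma)=\inf\{\E\psi^2:\psi\in\Psi,\ \pm\psi\le\gamma\}.
\]

\begin{theorem}\label{thm:local}
Assume \ref{A1}, \ref{A2} and \ref{A5}, and let $0<\gamma,v<\infty$. An estimator with $\gamma_T\le\gamma$ and $v_T\le v$ at $\theta_0$ exists if and only if
\[
\gamma\ge\gamma_0\quad\text{and}\quad v\ge\max\{V_+(\gamma),V_-(\gamma)\}.
\]
In that case a realization of $S_c$ with $c=\gamma/\sqrt v$ is such an estimator.
\end{theorem}

\begin{remark}
Hampel's problem imposes both bounds, $-\gamma\le\psi\le\gamma$, on a single influence curve. Over all estimators the two bounds separate. Each of the three problems minimizes a Hilbert norm over a closed convex set, so it has a unique solution. For $\gamma\ge\gamma_0$, Hampel's value is therefore strictly larger unless one of the one-sided solutions already obeys both bounds. By the same uniqueness, the information bound $\dot\tau\tr J^{-1}\dot\tau$ is compatible with finite sensitivity if and only if the efficient influence curve $\dot\tau\tr J^{-1}u$ is essentially bounded.
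\end{remark}

\section{Illustrations}\label{sec:examples}

\paragraph{Exponential scale.} This is the model in Figure~1 of \citet{roy2026}. Corollary~\ref{cor:exp} gives the frontier $1-\eps^*$. The same frontier holds for the gamma scale model, and for the normal model with unknown mean and covariance in any dimension.

For the sensitivity frontier, take $\tau$ to be the mean and work at mean one. Then $u=x-1$ and $\gamma_0=1/\log2$. For $\gamma\ge\gamma_0$ we have $V_-(\gamma)=1$, and $V_+(\gamma)$ is attained by $\psi(x)=\gamma-(b-x)_+/C_b$, where
\[
C_b=1-(1+b)e^{-b},\qquad \gamma=\frac{b-1+e^{-b}}{C_b},\qquad V_+(\gamma)=\frac{b^2-2b+2-2e^{-b}}{C_b^2}-\gamma^2 .
\]
At $\gamma=\gamma_0$ this gives $b\approx1.11$ and efficiency $1/V_+\approx0.58$. Hampel's solution at the same sensitivity is the rescaled median, with efficiency $(\log 2)^2\approx0.48$.

\paragraph{Location and scale.} Let $f$ be a bounded, positive density of finite entropy that is nonincreasing in $|x|$, and suppose that its location-scale family satisfies \ref{A3}. Let $\theta_j$ have location $0$ and scale $j$. Since $f(x)\le f(x/j)\le\sup f$, we have $K(t,\theta_j)=\log j+O(1)$ uniformly on compact sets. Hence \ref{A4} holds and the frontier is $\min\{e_0,1-\eps^*\}$.

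\paragraph{Student location.} With $\nu$ degrees of freedom, $K(t,\theta)=(\nu+1)\log(1+|t-\theta|)+O(1)$. Take $Q=(F_0+F_a)/2$ with $a\to\infty$. By convexity, $K(Q,0)$ and $K(Q,a)$ are at most $\tfrac12(\nu+1)\log a+O(1)$. Every $t$ is at distance at least $a/2$ from $0$ or from $a$, so Theorem~\ref{thm:bp}(i) gives $e_0\le1/2$. In this heavy-tailed model, breakdown point $1/2$ costs nothing.

\section{Conclusion}\label{sec:conclusion}

The universality proposed by \citet{roy2026} holds over all estimators once efficiency is measured by error exponents. Under \ref{A1}--\ref{A4}, a breakdown point $\eps^*$ caps the efficiency at $1-\eps^*$ and has no other effect on the frontier. Under \ref{A1}--\ref{A2}, the centers of one family of divergences trace the whole sensitivity frontier. Two questions remain open: the breakdown frontier when \ref{A4} fails, and computationally efficient realizations beyond the estimator \eqref{eq:dcml}.

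\appendix

\section{Additional Technical Details}

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item If $Q\in N_\eps(t)$ with $\eps<1$, then $(1-\eps)K(t,\theta)\le K(Q,\theta)+h(\eps)$ for every $\theta$.
\item Assume \ref{A1}--\ref{A2}. Fix $R<\infty$ and $\eps<1/2$, and let $Z(Q)=\{\eta:K(Q,\eta)\le R\text{ or }\pi(Q,\eta)\le\eps\}$. Then $Z(Q)$ is compact. Moreover, for each compact $C\subset\Theta$, all the sets $Z(Q)$ that meet $C$ lie in one compact subset of $\Theta$.
\item Assume \ref{A1}--\ref{A2}. For compact $C$ and $x<\infty$, the set $\{t:K(t,\theta)\le x\text{ for some }\theta\in C\}$ is compact. Also, $\TV(F_\eta,F_{\theta_0})\to0$ implies $\eta\to\theta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The case $\eps=0$ is trivial. Otherwise write $Q=(1-\eps)F_t+\eps G$. Then
\[
(1-\eps)K(t,\theta)+\eps K(G,\theta)=K(Q,\theta)+(1-\eps)\KL(F_t\Vert Q)+\eps\KL(G\Vert Q).
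\]
The last two terms sum to at most $h(\eps)$, since $F_t\le Q/(1-\eps)$ and $G\le Q/\eps$.

(ii) We first show that any $\theta,\eta\in Z(Q)$ have overlap $\int\min\{f_\theta,f_\eta\}\,d\mu\ge c_0$, where $c_0>0$ depends only on $R$ and $\eps$. There are three cases.

Suppose that $K(Q,\theta)$ and $K(Q,\eta)$ are both at most $R$, and let $q=dQ/d\mu$. Then $\E_Q(\log(q/f_\theta))_+\le R+1$, and likewise for $\eta$. Put $L=4(R+1)$. By Markov's inequality, $\min\{f_\theta,f_\eta\}\ge e^{-L}q$ on a set of $Q$-probability at least $1/2$. The overlap is then at least $e^{-L}/2$.

Suppose that $\pi(Q,\theta)$ and $\pi(Q,\eta)$ are both at most $\eps$. Then $(1-\eps)\int\max\{f_\theta,f_\eta\}\,d\mu\le1$, so the overlap is at least $(1-2\eps)/(1-\eps)$.

Suppose that $\pi(Q,\theta)\le\eps$ and $K(Q,\eta)\le R$. Part (i) gives $K(\theta,\eta)\le2(R+\log2)$, and the first case applies with $F_\theta$ in place of $Q$.

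Now consider the set of $\eta$ that have overlap at least $c_0$ with some $\theta\in C$. It is closed by \ref{A1}. It contains no sequence $\eta_i\to\partial\Theta$: the corresponding $\theta_i$ would have a limit point $\theta\in C$, and \ref{A2} would fail at $\theta$. So this set is compact. Finally, $Z(Q)$ is closed because $K(Q,\cdot)$ and $\pi(Q,\cdot)$ are lower semicontinuous.

(iii) The set is closed by the joint lower semicontinuity of $K$. It is relatively compact by (ii) with $R=x$, since $t$ and $\theta$ both lie in $Z(F_t)$. For the last claim, \ref{A2} keeps $\eta$ in a compact set, and \ref{A1} identifies every limit point as $\theta_0$.
\end{proof}

We use standard facts about regular exponential families \citep{brown1986}. The map $\nabla\Lambda$ is a diffeomorphism from $\Theta$ onto $M$, with inverse $\nabla\Lambda^*$. Also, $\Lambda\to\infty$ at every finite boundary point of $\Theta$.

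\begin{lemma}\label{lem:exp}
Consider a regular exponential family.
\begin{enumerate}[(i)]
\item If $Y$ is not essentially bounded, there are $\theta_j\in\Theta$ with $\Lambda(\theta_j)/(1+|\theta_j|)\to\infty$.
\item For compact $C\subset M$ and $\delta<\infty$, the set $\{t:I(y,t)\le\delta\text{ for some }y\in C\}$ is relatively compact in $\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\Theta\ne\R^p$, let $\theta_j$ tend to a finite boundary point. Otherwise choose $w$ with $w\tr Y$ essentially unbounded above, and take $\theta_j=jw$.

(ii) Choose $\rho>0$ so that the closed $\rho$-neighborhood of $C$ lies in $M$. The function $\Lambda^*$ is bounded on this neighborhood. Fenchel's inequality at $y+\rho t/|t|$ then gives $I(y,t)\ge\rho|t|-O(1)$, so $t$ is bounded. It follows that $\Lambda(t)$ is bounded above, which keeps $t$ away from the boundary of $\Theta$.
\end{proof}

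\section{Proofs of the Results}

\subsection{Proof of Proposition~\ref{prop:transfer}}

\begin{proof}
(i) Fix $Q$. Suppose that $K(Q,\theta)<r$ and $x>A_T(\theta,r)$, and let $E_n=\{\ell(T_n,\theta)>x\}$. For $K(Q,\theta)<r'<r$, a change of measure and the law of large numbers give
\[
Q^n(E_n)\le Q^n\Big(\sum_{i\le n}\log\frac{dQ}{dF_\theta}(X_i)>nr'\Big)+e^{nr'}F_\theta^n(E_n)\to0 .
\]
By definition, $Q^n(E_n)\to0$ also when $Q\in N_\eps(\theta)$ and $x>B_T(\theta,\eps)$.

Consider the compact sets $\{t:\ell(t,\theta)\le x\}$ for all pairs $(\theta,x)$ of these two kinds. Each contains $T_n$ with $Q^n$-probability tending to one, so the family has the finite intersection property. Choose $S(Q)$ in its intersection, or arbitrarily if the family is empty. Then $a_S\le A_T$ and $b_S\le B_T$.

(ii) \textbf{Step 1: sample versions of $K$ and $\pi$.} Embed $\X$ as a Borel subset of $\{0,1\}^{\mathbb N}$, and let $\mathcal P_k$ be the partition by the first $k$ digits. Choose $k_n\to\infty$ with $2^{k_n}\le\sqrt n$, and let $P_n$ be the empirical measure. With sums over $H\in\mathcal P_{k_n}$, define
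\[
K_n(\theta)=\sum_HP_n(H)\log\frac{P_n(H)}{F_\theta(H)},\qquad
\pi_n(\theta)=\min\Big\{\eps\in[0,1]:\sum_H\big((1-\eps)F_\theta(H)-P_n(H)\big)_+\le n^{-1/8}\Big\}.
\]
For $Q\in N_\eps(\theta)$ we have
\begin{equation}\label{eq:types}
F_\theta^n(K_n(\theta)>r)\le(n+1)^{\sqrt n}e^{-nr},\qquad Q^n(\pi_n(\theta)>\eps)\le n^{-1/8}.
\end{equation}
The first bound is the method of types \citep[Section 2.1]{dembo1998}. The second follows from Markov's inequality and $\E_Q\sum_H|P_n(H)-Q(H)|\le n^{-1/4}$.

\textbf{Step 2: the estimator.} Let $\Theta_j$ be compact sets increasing to $\Theta$. For $r\le j$ put
\[
a_j(\theta,r)=\sup\{a_S(\theta',r'):|\theta'-\theta|\le1/j,\ 0<r'\le r+1/j\},
\]
and put $a_j(\theta,r)=\infty$ for $r>j$. Let $b_j(\theta,\eps)$ be the supremum of $b_S(\theta',\eps')$ over $|\theta'-\theta|\le1/j$ and $\eps'\le\min\{1,\eps+1/j\}$. These functions are nondecreasing in the second argument, and $a_j\downarrow\bar a_S$ and $b_j\downarrow\bar b_S$. Call a point $t$ \emph{$j$-admissible} for a sample if
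\begin{equation}\label{eq:adm}
\ell(t,\theta)\le\min\{a_j(\theta,K_n(\theta)),\ b_j(\theta,\pi_n(\theta))\}+1/j\quad\text{for all }\theta\in\Theta_j .
\end{equation}
The requirement becomes stronger as $j$ grows. Let $T_n$ be $j$-admissible for the largest possible $j\le n$, and arbitrary if there is no such $j$. It can be chosen as a function of the finitely many possible count vectors, so it is measurable.

We show below that, for each $j$ and all large $n$, every sample has a $j$-admissible point. Then $T_n$ is $j$-admissible, and \eqref{eq:types} gives $A_T\le a_j+1/j$ and $B_T\le b_j+1/j$ for $\theta\in\Theta_j$. Letting $j\to\infty$ proves (ii).

\textbf{Step 3: existence of admissible points.} Suppose that, for some $j$ and infinitely many $n$, there is a sample with no $j$-admissible point. Along a subsequence, its empirical measure converges weakly on $\{0,1\}^{\mathbb N}$ to some $Q'$. Cylinder sets are both open and closed, so their probabilities converge. Let $Q$ be obtained from $Q'$ by moving any mass outside $\X$ to a fixed point of $\X$.

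The point $t=S(Q)$ violates \eqref{eq:adm} at some $\theta_n\in\Theta_j$. Along a further subsequence, $\theta_n\to\theta$, $K_n(\theta_n)\to r\in[0,\infty]$ and $\pi_n(\theta_n)\to\eps$. Fix $k$. Coarsening to $\mathcal P_k$ and using \ref{A1} and lower semicontinuity, we find that the divergence of $Q'$ from $F_\theta$ on $\mathcal P_k$ is at most $r$, and that $Q'\ge(1-\eps)F_\theta$ on $\mathcal P_k$. Letting $k\to\infty$ gives $\KL(Q'\Vert F_\theta)\le r$ and $Q'\ge(1-\eps)F_\theta$. Hence $Q\in N_\eps(\theta)$, and $Q=Q'$ if $r<\infty$.

For large $n$, therefore, $b_j(\theta_n,\pi_n(\theta_n))\ge b_S(\theta,\eps)\ge\ell(t,\theta)$. If $r<\infty$, then also $a_j(\theta_n,K_n(\theta_n))\ge a_S(\theta,r+1/(2j))\ge\ell(t,\theta)$. If $r=\infty$, this $a_j$ is eventually infinite. Since $\ell(t,\theta_n)\to\ell(t,\theta)$, condition \eqref{eq:adm} holds at $\theta_n$ for large $n$. This is a contradiction.
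\end{proof}

\subsection{Proof of Theorem~\ref{thm:bp}}

\begin{proof}
(i) Let $e>0$. By Proposition~\ref{prop:transfer}, an estimator with $e(T)\ge e$ exists if and only if some functional $S$ satisfies
\begin{equation}\label{eq:eff}
e\,K(S(Q),\theta)\le K(Q,\theta)\quad\text{for all }Q\text{ and }\theta .
\end{equation}
This gives the formula for $e_0$. Taking $Q=F_t$ and $\theta=t$ in \eqref{eq:eff} shows that $S(F_t)=t$. Taking $\theta\ne t$ then shows that $e\le1$.

If $e_0=0$, every estimator attains it. Let $e_0>0$ and fix $Q$. For $0<e<e_0$, the sets $\{t:eK(t,\theta)\le K(Q,\theta)\text{ for all }\theta\}$ are nonempty and nested. They are compact unless $K(Q,\cdot)\equiv\infty$, in which case they equal $\Theta$. Choose $S_0(Q)$ in their intersection. Then $S_0$ satisfies \eqref{eq:eff} with $e=e_0$, and its realization attains $e_0$.

(ii) \textbf{Step 1: the functional.} The function $\Gamma$ increases continuously from $0$ to $\infty$ on $[0,\eps^*)$. By Lemma~\ref{lem:basic}(ii), $D^*(Q,\cdot)$ has compact sublevel sets. It therefore has a minimizer $\hat\theta$, which we choose arbitrarily if $D^*(Q,\cdot)\equiv\infty$. Call $Q$ \emph{flagged} if $D^*(Q,\hat\theta)=\Gamma(\pi(Q,\hat\theta))<\infty$. Put $S(Q)=\hat\theta$ if $Q$ is flagged or $e_0=0$, and $S(Q)=S_0(Q)$ otherwise.

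\textbf{Step 2: efficiency.} Let $Q$ be flagged, and put $u=\pi(Q,\hat\theta)<\eps^*$. For every $\theta$ we have $\Gamma(u)\le D^*(Q,\theta)\le K(Q,\theta)$. This says that
\[
h(u)\le\frac{\eps^*-u}{1-\eps^*}\,K(Q,\theta).
\]
Lemma~\ref{lem:basic}(i) now gives
\[
(1-u)K(\hat\theta,\theta)\le K(Q,\theta)+h(u)\le\frac{1-u}{1-\eps^*}\,K(Q,\theta),
\]
and so
\begin{equation}\label{eq:key}
(1-\eps^*)\,K(\hat\theta,\theta)\le K(Q,\theta)\quad\text{for all }\theta .
\end{equation}
If $e_0>0$, it follows that $S$ satisfies \eqref{eq:eff} with $e=\min\{e_0,1-\eps^*\}$. If $e_0=0$, there is nothing to prove.

\textbf{Step 3: breakdown.} Let $\eps<\eps^*$, let $C$ be compact, and let $Q\in N_\eps(\theta)$ with $\theta\in C$. Put $R=\Gamma(\eps)$. Then $D^*(Q,\hat\theta)\le R$, so $\theta$ and $\hat\theta$ both belong to $Z(Q)$. By Lemma~\ref{lem:basic}(ii), $\hat\theta$ lies in a compact set that depends only on $C$ and $\eps$.

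If $Q$ is not flagged and $e_0>0$, then $K(Q,\hat\theta)\le R$, so $K(S_0(Q),\hat\theta)\le R/e_0$. By Lemma~\ref{lem:basic}(iii), $S_0(Q)$ also lies in a fixed compact set. Hence $\bar b_S(\theta,\eps)<\infty$ for all $\theta$ and all $\eps<\eps^*$. A realization of $S$ has the required properties.

(iii) Suppose that $e=e(T)>0$ and that $B_T(\theta_0,\eps)<\infty$ for all $\eps<\eps^*$. Let $S$ be the functional from Proposition~\ref{prop:transfer}(i), which satisfies \eqref{eq:eff}. Fix $\eps<\eps^*$ and put $Q_j=(1-\eps)F_{\theta_0}+\eps F_{\theta_j}$. All the points $S(Q_j)$ lie in the compact set $\{t:K(t,\theta_0)\le B_T(\theta_0,\eps)\}$. By \eqref{eq:eff} and convexity,
\[
e\,K(S(Q_j),\theta_j)\le K(Q_j,\theta_j)\le(1-\eps)K(\theta_0,\theta_j).
\]
Dividing by $s_j$ and using \ref{A4} gives $e\le1-\eps$. Now let $\eps\uparrow\eps^*$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exp}}

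\begin{proof}
We have $K(t,\theta)=\Lambda(\theta)-\Lambda(t)-(\theta-t)\tr\nabla\Lambda(t)$. Hence \ref{A4} holds with the sequence of Lemma~\ref{lem:exp}(i) and $s_j=\Lambda(\theta_j)$.

Suppose that $K(Q,\cdot)\not\equiv\infty$. Since $|Y|$ has an exponential moment under each $F_\theta$, the entropy inequality shows that $Y$ is $Q$-integrable. Then $K(Q,\theta)$ equals $\Lambda(\theta)-\theta\tr\E_QY$ plus a constant. It has a minimizer $t$ by Lemma~\ref{lem:basic}(ii), and $\nabla\Lambda(t)=\E_QY$. Therefore $K(Q,\theta)=K(Q,t)+K(t,\theta)$ for all $\theta$.

So \eqref{eq:eff} holds with $e=1$, and we may take $S_0(Q)=t$. When $Q$ is not flagged, the minimizer of $D^*(Q,\cdot)$ also minimizes $K(Q,\cdot)$, so it equals $t$. The optimal functional of Theorem~\ref{thm:bp} is thus the minimum $D^*$ functional.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

\begin{proof}
Put $\varphi(s)=\Lambda^*(y_s)$. If $\varphi(0)<\infty$, the ratio in \eqref{eq:dcml} is lower semicontinuous and tends to $\infty$ as $s\downarrow0$. So a minimizer exists, and we take the largest one.

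(i) More than half of the observations have $|Y|\le R$, so the coordinatewise median is bounded. The $n-m$ retained values are then bounded too, with bounds depending only on $R$ and $p$. At least $n-2m$ of them come from the specified observations. Hence
\[
y_0=\lambda y'+(1-\lambda)y'',\qquad\lambda=\frac{n-2m}{n-m}>0,
\]
with $y'\in C$ and $y''$ in a fixed compact subset of $\overline M$. It follows that $y_0$ lies in a fixed compact subset of $M$.

The point $y_1$ is a convex combination of $y_0$, with positive weight, and a point of $\overline M$. So the whole segment lies in $M$, and $\varphi$ is differentiable. The derivative of the ratio in \eqref{eq:dcml} at $\sigma$ is nonpositive. With $t=\nabla\Lambda^*(\hat y)$, this reads
\[
I(y_0,t)=\varphi(0)-\varphi(\sigma)+\sigma\varphi'(\sigma)\le\delta .
\]
By Lemma~\ref{lem:exp}(ii), $t$ lies in a fixed compact subset of $\Theta$. So $\hat y=\nabla\Lambda(t)$ lies in a fixed compact subset of $M$.

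(ii) We claim that, for every sample and every $\theta$,
\begin{equation}\label{eq:chord}
I(\hat y,\theta)\le\max\{I(y_1,\theta),\ I(y_0,\theta)-\delta\}.
\end{equation}
This is trivial if $\varphi(0)$ or $\varphi(1)$ is infinite. Otherwise, comparing $s=\sigma$ with $s=1$ in \eqref{eq:dcml} gives
\[
\varphi(\sigma)\le(1-\sigma)(\varphi(0)-\delta)+\sigma\varphi(1).
\]
Adding the function $\Lambda(\theta)-\theta\tr y_s$, which is affine in $s$, proves \eqref{eq:chord}. A union bound over the $\binom nm$ possible retained sets gives the stated inequality. For $p=1$, Chernoff's bound on each side of the mean gives $q_k(x)\le2e^{-kx}$. Since $\binom nm e^{-(n-m)\delta}=1$, the total is at most $2e^{-nx}+2e^{-(n-m)x}$.

(iii) After shrinking $E$, we can choose $R$ so that $|\tilde y|\le R$ on $E\times\X^m$ and $|Y|\le R$ in every coordinate of $E$. Let $\lambda_0=\inf_{|y|\le R}\Lambda^*(y)$, which is finite for $R$ large. Take $\theta_j$ from Lemma~\ref{lem:exp}(i), and put $x_j=\Lambda(\theta_j)-R|\theta_j|+\lambda_0-1$. Then $x_j/\Lambda(\theta_j)\to1$, and $I(\tilde y,\theta_j)>x_j$ on $E\times\X^m$. Finally,
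\[
F_{\theta_j}^{n-m}(E)\ge\mu^{n-m}(E)\exp\{-(n-m)(\Lambda(\theta_j)+R|\theta_j|)\}=\exp\{-(n-m)x_j(1+o(1))\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:center}}

\begin{proof}
\textbf{Step 1: breakdown.} Let $Q\in N_\eps(\theta)$, with $\eps<1/2$ and $\theta$ in a compact set. Then $d\le\eps$, and $D_c(Q,\cdot)\le\sqrt{\eps/2}<1/2$ on $W\cup\{\theta\}$. By Lemma~\ref{lem:basic}(ii), $W$ lies in a fixed compact set. It contains $\hat\theta_c$.

For $d>0$, the objective in \eqref{eq:center} is finite, convex and coercive, so it has a minimizer. Its value at $t=\tau(\hat\theta_c)$ is at most $\operatorname{diam}\tau(W)/d$. Taking $\eta=\hat\theta_c$ gives $\Vert S_c(Q)-\tau(\hat\theta_c)\Vert\le\operatorname{diam}\tau(W)$. Both functionals therefore have finite $\bar b$ for all $\eps<1/2$.

\textbf{Step 2: localization.} Fix $\theta_0$, and suppose that some estimator has $\max\{\gamma_T,c\sqrt{v_T}\}<\kappa<\infty$. By Proposition~\ref{prop:transfer}(i), there are a functional $S$, a neighborhood $U$ of $\theta_0$ and $\delta_1>0$ such that
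\begin{equation}\label{eq:local}
\norm{S(Q)-\tau(\eta)}\le\kappa D_c(Q,\eta)\quad\text{whenever }\eta\in U\text{ and }D_c(Q,\eta)\le\delta_1 .
\end{equation}
Conversely, \eqref{eq:local} implies $\max\{\gamma_T,c\sqrt{v_T}\}\le\kappa$ for a realization of $S$.

Let $\theta$ be close to $\theta_0$, and let $\Delta=D_c(Q,\theta)$ be small. Then $d\le\Delta$. Pinsker's inequality and the bound $\TV(Q,F_\eta)\le\pi(Q,\eta)$ give $\TV(Q,F_\eta)\le\max\{1,c/2\}D_c(Q,\eta)$. Hence every $F_\eta$ with $\eta\in W$ is close to $F_{\theta_0}$ in total variation. By Lemma~\ref{lem:basic}(iii), inequality \eqref{eq:local} applies to every $\eta\in W\cup\{\theta\}$.

\textbf{Step 3: comparison.} Applying \eqref{eq:local} at $\hat\theta_c$ and at $\theta$ gives
\begin{equation}\label{eq:two}
\Vert\tau(\hat\theta_c)-\tau(\theta)\Vert\le\kappa(d+\Delta)\le2\kappa\Delta .
\end{equation}
This proves the claim about the minimum divergence functional. When $d=0$, it also gives $\norm{S_c(Q)-\tau(\theta)}\le\kappa\Delta$.

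When $d>0$, the point $S(Q)$ competes in \eqref{eq:center}. So $\norm{S_c(Q)-\tau(\eta)}\le\kappa D_c(Q,\eta)$ for all $\eta\in W$. If $\theta\in W$, the error at $\theta$ is at most $\kappa\Delta$. If $\theta\notin W$, then $d<2\Delta^2$, and \eqref{eq:two} gives
\[
\norm{S_c(Q)-\tau(\theta)}\le\kappa d+\kappa(d+\Delta)\le\kappa\Delta(1+4\Delta).
\]
A realization of $S_c$ therefore has $\max\{\gamma_T,c\sqrt{v_T}\}\le\kappa$. The realization depends on neither $\theta_0$ nor $\kappa$, which proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{proof}
Write $f=f_{\theta_0}$, and note that $\E u=0$. For $s\in\R^p$ and small $t>0$, put $\eta=\theta_0+ts$.

\emph{Necessity.} By Proposition~\ref{prop:transfer}(i), there is a functional $S$ with $\gamma_S\le\gamma$ and $v_S\le v$.

\textbf{Step 1: contamination against contamination.} Fix $b\in\R$ and $\zeta>0$. Put $w=s\tr u-b$, $\alpha=\E w_+$ and $\alpha'=\E w_-=\alpha+b$. By differentiability in $L^1$, the function
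\[
\max\{(1-t(\alpha+\zeta))f,\ (1-t(\alpha'+\zeta))f_\eta\}
\]
has integral $1+t\,\E(w_+-\alpha-\zeta)+o(t)=1-t\zeta+o(t)$. For small $t$ it can thus be completed to a probability density. The resulting measure lies in both $N_{t(\alpha+\zeta)}(\theta_0)$ and $N_{t(\alpha'+\zeta)}(\eta)$.

Apply the triangle inequality through the value of $S$ at this measure, and let $t\to0$ and then $\zeta\to0$. This gives $|\dot\tau\tr s|\le\gamma\,\E|s\tr u-b|$. By the Hahn--Banach theorem in $L^1(F_{\theta_0})$, the linear functional $s\tr u-b\mapsto\dot\tau\tr s$ is represented by some $\psi$ with $\norm\psi_\infty\le\gamma$. This $\psi$ lies in $\Psi$, so $\gamma\ge\gamma_0$.

\textbf{Step 2: contamination against a large deviation.} Let $y$ be bounded with $\E y=0$, and put $\beta(y)=\operatorname{ess\,sup}(-y)\ge0$. Choose a bounded version with $y\ge-\beta(y)$ everywhere. Put $y_t=y-\E_\eta y$ and $dQ_t=(1+ty_t)\,dF_\eta$. Then $\pi(Q_t,\eta)\le t\beta(y)+o(t)$, and
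\[
K(Q_t,\theta_0)=\E_\eta[(1+ty_t)\log(1+ty_t)]+K(\eta,\theta_0)+t\int y_tf_\eta\log(f_\eta/f)\,d\mu .
\]
The first two terms are $\tfrac12t^2\E y^2+o(t^2)$ and $\tfrac12t^2s\tr Js+o(t^2)$. For the third, note that $f_\eta\log(f_\eta/f)-(f_\eta-f)$ is nonnegative and has integral $K(\eta,\theta_0)=O(t^2)$. So the third term is $t^2\E[y\,s\tr u]+o(t^2)$. Altogether,
\[
K(Q_t,\theta_0)=\tfrac12t^2\norm{s\tr u+y}_2^2+o(t^2).
\]
The triangle inequality through $S(Q_t)$ now gives
\begin{equation}\label{eq:cross}
|\dot\tau\tr s|\le\sqrt v\,\norm{s\tr u+y}_2+\gamma\beta(y).
\end{equation}

\textbf{Step 3: duality.} On the mean-zero functions in $L^2(F_{\theta_0})$, define
\[
\rho(z)=\inf_y\big\{\sqrt v\norm{z+y}_2+\gamma\beta(y)\big\},
\]
where $y$ ranges over bounded mean-zero functions. This functional is nonnegative and sublinear. By \eqref{eq:cross}, it dominates each of the linear functionals $s\tr u\mapsto\pm\dot\tau\tr s$. Extend either of them by the Hahn--Banach theorem.

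Since $\rho(z)\le\sqrt v\norm z_2$, the extension has the form $z\mapsto\E\psi z$, with $\E\psi=0$, $\E\psi^2\le v$ and $\E\psi u=\pm\dot\tau$. Also $-\E\psi y\le\rho(-y)\le\gamma\beta(y)$. Take $y=\mathbf 1_H/F_{\theta_0}(H)-1$, for which $\beta(y)\le1$. This shows that $\E[\psi\mid H]\ge-\gamma$ for every $H$ of positive probability, so $\psi\ge-\gamma$. The plus sign gives $V_-(\gamma)\le v$. The minus sign, applied to $-\psi$, gives $V_+(\gamma)\le v$.

\emph{Sufficiency.} Let $\gamma\ge\gamma_0$ and $v\ge\max\{V_+(\gamma),V_-(\gamma)\}$, and put $c=\gamma/\sqrt v$.

\textbf{Step 4: three bounded influence curves.} Truncating $J^{-1}u$, centering it and applying a linear map gives a bounded vector $\chi$ with $\E\chi=0$ and $\E\chi u\tr$ equal to the identity. Any $\psi\in\Psi$ can be truncated and then returned to $\Psi$ by adding a constant and a linear combination of the coordinates of $\chi$. These corrections tend to zero uniformly as the truncation level grows. For every $\zeta>0$ there are therefore bounded $\psi_0,\psi_+,\psi_-\in\Psi$ such that, everywhere on $\X$,
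\[
|\psi_0|\le\gamma+\zeta,\qquad\pm\psi_\pm\le\gamma+\zeta,\qquad\text{and moreover}\quad\E\psi_\pm^2\le v+\zeta .
\]

\textbf{Step 5: a pairwise inequality.} For bounded $\psi$ and any $Q$ and $\theta$,
\begin{align}
\E_Q\psi-\E_\theta\psi&\le\pi(Q,\theta)\,(\sup\psi-\E_\theta\psi),\label{eq:pi}\\
|\E_Q\psi-\E_\theta\psi|&\le\sqrt{2K(Q,\theta)\operatorname{Var}_\theta\psi}+\sup|\psi|\,K(Q,\theta).\label{eq:bern}
\end{align}
The first follows from the definition of $\pi$. The second follows from the entropy inequality and Bernstein's bound on the moment generating function \citep[Sections 2.8 and 4.9]{boucheron2013}.

Put $n_\theta=\gamma D_c(Q,\theta)=\min\{\gamma\pi(Q,\theta),\sqrt{2vK(Q,\theta)}\}$. Let $\theta$ and $\eta$ be near $\theta_0$, with $n_\theta$ and $n_\eta$ small. Applying \eqref{eq:pi} and \eqref{eq:bern} to the coordinates of $\pm\chi$, and using \ref{A5}, gives $|\eta-\theta|=O(n_\theta+n_\eta)$. For bounded $\psi\in\Psi$, Assumption \ref{A5} also gives
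\[
\tau(\eta)-\tau(\theta)=(\E_Q\psi-\E_\theta\psi)+(\E_\eta\psi-\E_Q\psi)+o(|\eta-\theta|).
\]
Choose $\psi$ according to which terms attain the minima in $n_\theta$ and $n_\eta$. Use $\psi_0$ if the $\pi$-term does so for both, $\psi_-$ if it does so only for $\eta$, and $\psi_+$ otherwise. In each case, \eqref{eq:pi} (applied to $\psi$ at $\theta$, or to $-\psi$ at $\eta$) and \eqref{eq:bern} bound the two brackets by $n_\theta$ and $n_\eta$, up to factors that tend to one as $\zeta$, $n_\theta$, $n_\eta$ and the distances to $\theta_0$ tend to zero.

Hence, for every $\xi>0$, there are a neighborhood $U$ of $\theta_0$ and $\delta_1>0$ such that
\[
|\tau(\eta)-\tau(\theta)|\le(1+\xi)(n_\theta+n_\eta)
\]
whenever $\theta,\eta\in U$ and both $D_c(Q,\theta)$ and $D_c(Q,\eta)$ are at most $\delta_1$.

\textbf{Step 6: conclusion.} For fixed $Q$ and these $\theta$, the intervals $\tau(\theta)\pm(1+\xi)n_\theta$ intersect pairwise. They therefore have a common point $S(Q)$, which we choose arbitrarily if there is no such $\theta$. This functional satisfies \eqref{eq:local} with $\kappa=(1+\xi)\gamma$. Since $\xi$ is arbitrary, Theorem~\ref{thm:center} shows that a realization of $S_c$ has $\max\{\gamma_T,c\sqrt{v_T}\}\le\gamma$. That is, $\gamma_T\le\gamma$ and $v_T\le v$.
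\end{proof}

\end{document}
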